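# Worst-Case Coverage of AutoGFI: A Sharp Perturbation Threshold for Arbitrary Fitting Routines with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The AutoGFI algorithm of Du et al. (2024) produces fiducial samples by subtracting an independent copy of the noise from the data and refitting. It accepts any fitting routine, but its theory is asymptotic and treats smooth models of fixed dimension. This paper studies what can be guaranteed with no assumption on the routine. The noise distribution is known, the rejection step is omitted, and the target is the median of the routine's output over both the data and the perturbation.

For Gaussian noise, every equal-tailed interval of nominal level at least $2\Phi(1)-1\approx 68.3\%$ has at least its nominal coverage, for every measurable routine and every sample size. AutoGFI lies exactly on the boundary of this guarantee. If the perturbation is multiplied by $\tau$ and the quantiles are recalibrated to keep linear routines exact, the guarantee at these levels holds if and only if $\tau\ge1$. It fails at very low levels. It also fails for one-sided limits, whose worst-case error at $\tau=1$ is
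$$\Phi(-z)+\Big(\frac1{2\sqrt5}+o(1)\Big)\Phi(-3z),\qquad z\to\infty .$$
Finally, we find the exact worst-case coverage over all symmetric noise distributions, which is $66.9\%$ for a nominal $95\%$ interval. Without symmetry it is zero.

## 1 Introduction

Fisher (1930) introduced fiducial inference as a way to place a distribution on an unknown parameter without choosing a prior. Generalized fiducial inference (Hannig et al., 2016) develops this idea by inverting the equation that generated the data. Its frequentist justification is mostly asymptotic, and a general Bernstein–von Mises theorem is given by Borgert and Hannig (2024).

Several methods carry out such an inversion by repeatedly fitting perturbed data. Examples include randomize-then-optimize sampling (Bardsley et al., 2014), approximate fiducial computation (Li and Hannig, 2020), and AutoGFI (Du et al., 2024). AutoGFI needs only a fitting routine, which may be penalized, nonconvex and debiased. Its theory requires a fixed parameter dimension, a smooth regression function and a smooth penalty. Its simulations, however, often show good coverage far outside these conditions. This raises the question of how much coverage the algorithm itself guarantees, whatever routine is supplied.

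Some restriction on the target is unavoidable, because a routine may be biased. Even a nonlinear function of a normal mean can be covered incorrectly (Fraser, 2011). Du et al. center their limit theorems at the fit to noiseless data. For an arbitrary routine we use the median of the fit to perturbed data. Median bias plays a similar role in the HulC of Kuchibhotla et al. (2024), which splits the sample and forms a different interval. Conservative coverage for a related construction in monotone regression was found numerically by Chakraborty and Ghosal (2021).

For this target, with a known noise distribution and no rejection step, we obtain the following results.

- *Validity*: With Gaussian noise, equal-tailed intervals of level at least $2\Phi(1)-1$ never undercover. For the true parameter, the loss of coverage is at most four times the median bias, when that bias is small.
- *Threshold*: At these levels, the perturbation used by AutoGFI is the smallest multiple of the noise with this property. For any smaller multiple, a cubic polynomial of one observation is a counterexample. We find the exact exponential rate at which the failure disappears at the threshold.
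- *One-sided limits*: These can undercover at every level above $1/2$. We determine the largest excess error as the level tends to one, including its constant.
- *Other noise distributions*: For nominal levels above $1/2$, we compute the worst-case coverage over all symmetric distributions and over all distributions.

The rest of the paper is organized as follows. Section 2 reviews AutoGFI and the closest known inequalities, and Section 3 formulates the problem. Section 4 treats Gaussian errors and Section 5 treats other errors. Section 6 concludes. All proofs are in the supplementary material.

## 2 Background on AutoGFI

### 2.1 The Algorithm

Consider the data generating equation
$$Y=\mu+U,\qquad \mu=G(X,\theta_0)\in\mathbb R^n,$$
where the design $X$ is fixed and $U$ has a known distribution. AutoGFI draws an independent copy $U^*$ of $U$ and computes
$$\theta^*=\arg\min_\theta\ \tfrac12\|Y-U^*-G(X,\theta)\|^2+\lambda(\theta).$$
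It then debiases $\theta^*$ using the Hessian of the same loss. Intervals are formed from percentiles of the resulting samples. As in the theory of Du et al., we omit the final rejection step.

We use only one feature of this algorithm: its output depends on $(Y,U^*)$ through $Y-U^*$. This holds whenever the tuning parameters are fixed in advance or recomputed from each perturbed data set.

### 2.2 Gaussian Smoothing

With standard Gaussian noise, a fiducial probability has the form $p(Y)$, where $p(y)=Eh(y-U^*)$ and $0\le h\le1$. Suppose that $Ep(Y)=1/2$. If $h$ is the indicator of a half-space, then $p(Y)$ is uniform.

For general $h$, the noise stability theorem of Borell (1985) shows that $p(Y)$ is dominated by the uniform distribution in convex order. See Mossel and Neeman (2015) for a robust version. By the argument of Meng (1994), convex order bounds each error probability by twice its nominal value.

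It is also known that $\Phi^{-1}\circ p$ is 1-Lipschitz (Bakry and Ledoux, 1996; Cohen et al., 2019), so Gaussian isoperimetry applies. This alone cannot give nominal coverage. For standard normal $Z$, take $g(y)=\max(y-\delta,-z)$, with $\delta>0$ chosen so that $E\Phi(g(Z))=1/2$. Then $g$ is 1-Lipschitz, but $P(|g(Z)|\ge z)>2\Phi(-z)$.

The problem is thus to decide which Lipschitz functions can arise by smoothing. We reduce it to one dimension by localization (Lovász and Simonovits, 1993; Fradelizi and Guédon, 2004). We then prove a stability estimate that holds exactly down to the perturbation size used by AutoGFI.

## 3 AutoGFI with an Arbitrary Routine

A *routine* is a Borel function $T:\mathbb R^n\times[0,1]\to\mathbb R$. Its second argument is an independent uniform seed $V$, which allows for random starting values or random folds. For example, $T$ may return one entry of a penalized and debiased tensor or matrix estimate. For $\tau>0$, let
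$$T^*_\tau=T(Y-\tau U^*,V),\qquad Q_Y(u)=\inf\{t:P(T^*_\tau\le t\mid Y)\ge u\}.$$

**Definition 1.** The *target* $\psi_\tau$ is any median of the unconditional distribution of $T_\tau^*$. For $z>0$, the interval of nominal level $2\Phi(z)-1$ is
$$C_\tau(z)=\big[\,Q_Y(\Phi(-z/\tau)),\ Q_Y(\Phi(z/\tau))\,\big].$$

AutoGFI is the case $\tau=1$. With Gaussian noise and a nonconstant affine routine, $C_\tau(z)$ is the classical exact interval for every $\tau$. This determines the quantile levels in the definition.

With Gaussian noise, $\psi_\tau$ is the median of the routine when the noise variance is multiplied by $1+\tau^2$. A natural attempt to improve AutoGFI is therefore to take $\tau<1$, which inflates the noise less.

## 4 Theoretical Results for Gaussian Errors

**Assumption 1.** $U\sim N(0,\sigma^2I_n)$, where $\sigma>0$ is known.

Any other known covariance matrix can be absorbed into $T$. Under Assumption 1, define the worst-case shortfall
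$$\Delta(z,\tau)=\sup\big\{2\Phi(z)-1-P(\psi_\tau\in C_\tau(z))\big\}.$$
The supremum is over all $n$, $\mu$, $\sigma$, routines and choices of median. Affine routines show that $\Delta(z,\tau)\ge0$.

**Theorem 2.** *Under Assumption 1, if $z\ge1$ and $\tau\ge1$, then every routine satisfies*
$$P(\psi_\tau\in C_\tau(z))\ge2\Phi(z)-1 .$$
*That is, $\Delta(z,\tau)=0$.*

For a parameter of interest $\psi_0$, define the median bias at doubled noise variance by
$$\eta=\max\{0,\ P(T_1^*>\psi_0)-\tfrac12,\ P(T_1^*<\psi_0)-\tfrac12\}.$$

**Corollary 3.** *Under Assumption 1, let $\alpha=2\Phi(-z)$. If $\alpha+4\eta\le2\Phi(-1)$, then $P(\psi_0\in C_1(z))\ge1-\alpha-4\eta$.*

In particular, fix $\alpha<2\Phi(-1)$. AutoGFI has limiting coverage at least $1-\alpha$ whenever the rescaled estimation error at noise variance $2\sigma^2$ has a continuous limit law with median zero. The rate, the shape of the limit and the number of parameters play no role.

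The next theorem shows that the perturbation cannot be reduced.

**Theorem 4.** *Under Assumption 1:*

*(a) For every $z>0$ and $0<\tau<1$, we have $\Delta(z,\tau)>0$. Undercoverage occurs with $n=1$ and a cubic polynomial $T$.*

*(b) For every fixed $z\ge1$,*
$$\lim_{\tau\uparrow1}\,(1-\tau)^2\log\Delta(z,\tau)=-2z^2 .$$

Theorem 2 depends on cancellation between the two tails, since neither endpoint is valid separately.

**Theorem 5.** *Under Assumption 1, let $\tau=1$ and $\beta(z)=\sup P\{Q_Y(\Phi(z))<\psi_1\}$, with the same supremum as above. Then $\beta(z)>\Phi(-z)$ for every $z>0$, and*
$$\lim_{z\to\infty}\frac{\beta(z)-\Phi(-z)}{\Phi(-3z)}=\frac1{2\sqrt5}.$$
*The limit is attained by cubic polynomials with $n=1$.*

Thus a one-sided limit with nominal error $a$ has worst-case error $a+a^{9+o(1)}$ as $a\to0$. By comparison, the Lipschitz function in Section 2.2 has excess $a^{3+o(1)}$.

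Some lower bound on the level is also necessary in Theorem 2.

**Theorem 6.** *Under Assumption 1, for every $\zeta>0$ there is a routine with $n=1$ such that*
$$P(\psi_1\in C_1(z))\le\zeta\,\{2\Phi(z)-1\}$$
*for all sufficiently small $z>0$.*

*Remark 1.* Theorems 2 and 4 are also statements about the Ornstein–Uhlenbeck operator $\mathsf N_\rho$ with correlation $\rho=(1+\tau^2)^{-1/2}$. Fix $t$ with $\Phi(1/\tau)-1/2\le t<1/2$. Among $[0,1]$-valued functions $f$ of Gaussian mean $1/2$, half-spaces maximize the measure of $\{|\mathsf N_\rho f-1/2|\ge t\}$ if and only if $\rho\le1/\sqrt2$. Borell's convex order comparison, in contrast, holds for every $\rho$.

*Remark 2.* The violations quantified in Theorems 4(b) and 5 are numerically very small. They locate the boundary of exact validity. The violations in the next section are large.

## 5 Non-Gaussian Errors

AutoGFI is defined for any known noise distribution. In this section $\tau=1$ and $a=\Phi(-z)$, so the nominal level is $1-2a$.

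**Theorem 7.** *(a) Let $0<a<1/4$ and $x_a=1-a-\sqrt{(1-a)^2-1/2}$. Over all $n$, all routines and all noise distributions with $U\overset{d}{=}-U$,*
$$\inf P(\psi_1\in C_1(z))=1-\frac{x_a^2}{x_a-a}.$$

*(b) Let $\mu=0$ and $T(y)=\max_iy_i$, and fix any $z>0$. If the $U_i$ are i.i.d. Student $t$ with fixed degrees of freedom, then*
$$\limsup_{n\to\infty}P(\psi_1\in C_1(z))\le1/\sqrt2 .$$
*If they are i.i.d. centered Pareto with any fixed index greater than one, the coverage tends to zero.*

At nominal levels $90\%$, $95\%$ and $99\%$, the bound in (a) equals $62.5\%$, $66.9\%$ and $70.0\%$. It tends to $1/\sqrt2$ as the level tends to one. Part (b) therefore shows that Student errors are nearly least favorable at high levels. It also shows that no finite number of moments can replace Assumption 1.

## 6 Conclusion

With Gaussian errors of known variance, AutoGFI intervals at the usual levels cover the median of the perturbed fit with at least nominal probability, for every routine. This statement becomes false if the perturbation is reduced, if only one endpoint is used, if the level is very low, or if general errors are allowed.

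We do not claim that $z=1$ is the lowest value for which Theorem 2 holds. Our results also do not cover Monte Carlo error in the quantiles, the rejection step, or a variance or tuning parameter estimated once from the unperturbed data. For inference on the true parameter, the median bias must still be controlled in each application.

## SUPPLEMENTARY MATERIAL

## Technical Details

Write $\gamma_n$ for standard Gaussian measure, $\gamma=\gamma_1$, and $Z\sim\gamma$. Let $\phi_s$ be the $N(0,s^2)$ density, $\phi=\phi_1$, and $\kappa=\sqrt{1+\tau^2}$.

### Reduction to one dimension

Given a routine and a target $\psi$, choose $\vartheta\in[0,1]$ so that
$$h(w)=P\{T(\mu+w,V)>\psi\}+\vartheta P\{T(\mu+w,V)=\psi\}$$
satisfies $Eh(U-\tau U^*)=1/2$. Put $p(u)=Eh(u-\tau U^*)$. Then $P(T_\tau^*>\psi\mid Y)\le p(U)\le P(T^*_\tau\ge\psi\mid Y)$, so
$$Q_Y(1-a)<\psi\ \Rightarrow\ p(U)\le a,\qquad Q_Y(a)>\psi\ \Rightarrow\ p(U)\ge1-a. \tag{1}$$
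If $T_\tau^*$ has no atom at $\psi$, the strict inequalities $p(U)<a$ and $p(U)>1-a$ almost surely imply the respective events on the left.

Every Borel $h:\mathbb R^n\to[0,1]$ with $Eh(U-\tau U^*)=1/2$ arises in this way, with $\mu=0$, $\psi=0$ and $T(w,V)=h(w)-V$. For $n=1$ and Gaussian noise, the indicator of $(w_1,w_2)\cup(w_3,\infty)$ with $w_1<w_2<w_3$ also arises from the cubic $T(w)=\prod_j(w-w_j)$.

Until the proof for Theorem 7, the noise is Gaussian and rescaled to $\sigma=1$. A *needle* consists of a truncated normal law $\nu=\gamma(\cdot\mid[l,m])$ and a Borel function $h:\mathbb R\to[0,1]$ such that $p=h*\phi_\tau$ satisfies $\int p\,d\nu=1/2$. For a needle, put
$$\varepsilon_-=\Phi(l),\qquad\varepsilon_+=\Phi(-m),\qquad\varepsilon=\varepsilon_-+\varepsilon_+,$$
$$g=\tau\,\Phi^{-1}\circ p,\qquad S(t)=\Phi^{-1}\{\varepsilon_-+(1-\varepsilon)\Phi(t)\},\qquad\Gamma=g\circ S .$$
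Thus $S(Z)\sim\nu$.

**Lemma 8.** *Let $\mathcal A\subset[0,1]$ be nonempty and closed, with $1/2\notin\mathcal A$. If $\nu(p\in\mathcal A)\le b$ for every needle, then $\gamma_n(p\in\mathcal A)\le b$ for every $n$ and every Borel $h:\mathbb R^n\to[0,1]$ with $\int p\,d\gamma_n=1/2$.*

*Proof.* We use the following case of the localization theorem of Fradelizi and Guédon (2004). Let $K$ be compact and convex, let $f$ be continuous on $K$, and let $F$ be bounded and upper semicontinuous. Among log-concave probability measures $\pi$ on $K$ with $\int f\,d\pi\ge0$, the integral $\int F\,d\pi$ is maximized either by a point mass, or by a measure with log-affine density on a segment and $\int f\,d\pi=0$.

Let $K$ be a closed ball. Choose the sign of $q=\pm(p-1/2)$ so that $\int_Kq\,d\gamma_n\ge0$. Let $\varphi$ be the density of $\gamma_n$ and $d_0=\operatorname{dist}(1/2,\mathcal A)$, and take
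$$f=q\varphi,\qquad F=\big(\mathbf 1\{p\in\mathcal A\}-b-q/d_0\big)\varphi .$$
Wherever $f\ge0$ we have $F\le0$, which handles point masses.

On a segment, a log-affine function times $\varphi$ is proportional to a truncated normal density with scale one. The restriction of $p$ to a line equals $\tilde h*\phi_\tau$, where $\tilde h\in[0,1]$ is obtained by integrating out the orthogonal directions. After a translation, a segment measure with $\int f\,d\pi=0$ therefore gives a needle, and so $\int F\,d\pi\le0$.

The uniform measure on $K$ is admissible, so $\int_KF\le0$. That is,
$$\gamma_n(K\cap\{p\in\mathcal A\})\le b+d_0^{-1}\Big|\int_K(p-\tfrac12)\,d\gamma_n\Big| .$$
Let $K$ increase to $\mathbb R^n$. ∎

**Lemma 9.** *For every needle, $g$, $S$ and $\Gamma$ are 1-Lipschitz.*

*Proof.* By the Neyman–Pearson lemma, the indicator of a half-line maximizes $p(y')$ for a given value of $p(y)$. This gives $g(y')\le g(y)+|y'-y|$.

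The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Hence, with $u=\Phi(t)$,
$$S'(t)=\frac{(1-\varepsilon)\mathcal I(u)}{\mathcal I(\varepsilon_-+(1-\varepsilon)u)}\le1. \qquad∎$$

**Lemma 10.** *Let $z\ge1$ and $\omega=2\Phi(z)-1$. Suppose that a needle satisfies $\nu(|g|<z)<\omega$. After possibly reflecting the line and replacing $h$ by $1-h$, there is an interval $[c-r,c+r]\subset[l,m]$ with $g(c\pm r)=\pm z$ and*
$$0<c<0.2,\quad cz<0.29,\quad z\le r\le ze^{c^2/2},\quad\varepsilon\le\frac{c^2}2,\quad\omega-\nu(|g|<z)\le\frac{c^2}2 .$$

*Proof.* Let $\mathcal B_\pm=\{t:\pm\Gamma(t)\ge z\}$.

*Step 1: $\gamma(\mathcal B_\pm)\le1.19\,\Phi(-z)$.* By symmetry it suffices to treat $\mathcal B_-$. Suppose that $\gamma(\mathcal B_-)=\Phi(\delta-z)$ with $\delta>0$. The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) says that the $u$-neighborhood of a set of measure $\Phi(v)$ has measure at least $\Phi(v+u)$. By Lemma 9, $\Gamma(Z)$ is therefore stochastically smaller than $Z_\delta=\max(Z-\delta,-z)$. Hence
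$$0\le E\Phi(Z_\delta/\tau)-\tfrac12=\int_0^\infty\phi_\tau(u)\big[\Phi(-u-\delta)-\mathbf 1\{u<z\}\Phi(\delta-u)\big]du\le\phi_\tau(z)\,EZ_\delta .$$
The last inequality holds because $\phi_\tau$ decreases and the bracket changes from negative to positive at $z$. Thus $\delta\le L(z-\delta)$, where $L(u)=\phi(u)-u\Phi(-u)$.

The ratio $u\Phi(-u)/\phi(u)$ increases on $(0,\infty)$. It exceeds $0.61$ at $8/9$ and $0.655$ at $1$. Consequently $uL(u)$ decreases for $u\ge8/9$. Since $L(8/9)<0.103$,
$$L\big(z-\tfrac1{9z}\big)\le L(8z/9)\le L(8/9)/z<\tfrac1{9z}.$$
The function $\delta-L(z-\delta)$ is increasing, so $\delta<1/(9z)$. Log-concavity of $\Phi$ now gives
$$\frac{\Phi(\delta-z)}{\Phi(-z)}\le\exp\Big\{\frac{\delta\phi(z)}{\Phi(-z)}\Big\}\le e^{0.17}<1.19 .$$

*Step 2: a central crossing.* The hypothesis and Step 1 give $\gamma(\mathcal B_\pm)>0.81\,\Phi(-z)$. By log-concavity, $\Phi(-z-y)/\Phi(-z)\le\Phi(-1-y)/\Phi(-1)$ for $y\ge0$. The right side is below $0.35$ at $y=0.6$ and below $0.06$ at $y=1.4$.

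Let $t_\pm$ be a point of $\mathcal B_\pm$ nearest to zero. Since $2\Phi(-|t_\pm|)\ge\gamma(\mathcal B_\pm)$, we have $|t_\pm|<z+0.6<2z$. The sets $\mathcal B_\pm$ are at distance at least $2z$. Thus $t_+$ and $t_-$ have opposite signs, and $|t_\pm|>z-0.6$. Reflect so that $t_-<0<t_+$. Then
$$\mathcal B_+\subset(-\infty,t_--2z]\cup[t_+,\infty),\qquad\mathcal B_-\subset(-\infty,t_-]\cup[t_++2z,\infty).$$
It follows that $|\Gamma|<z$ on $(t_-,t_+)$, that $\Gamma(t_\pm)=\pm z$, and that
$$\Phi(-|t_\pm|)>0.81\,\Phi(-z)-\Phi(-3z+0.6)>0.75\,\Phi(-z).$$

*Step 3: its position and length.* Write $J=(S(t_-),S(t_+))=(c-r,c+r)$. Lemma 9 gives $r\ge z$. Replacing $h(w)$ by $1-h(-w)$ and reflecting $\nu$ if necessary, assume $c\ge0$. We have
$$e^{-c^2/2}\omega\le e^{-c^2/2}\int_{-r}^r\cosh(ct)\,d\gamma(t)=\gamma(J)=(1-\varepsilon)\nu(J)<(1-\varepsilon)\omega .$$
This proves $c>0$ and the last two claims. By Step 2,
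$$\frac{0.75\,\Phi(-z)}{\omega}<\frac{\nu([c+r,\infty))}{\nu(J)}\le\frac{\Phi(-c-z)}{e^{-c^2/2}\omega}.$$
Therefore $E(e^{-cZ}\mid Z>z)>0.75$, which gives $cz<\log(4/3)<0.29$. It also gives $c<0.2$, because
$$E(e^{-0.2Z}\mid Z>1)=e^{0.02}\,\Phi(-1.2)/\Phi(-1)<0.741 .$$

Finally, define $\varrho(u)$ by $\gamma([u-\varrho,u+\varrho])=\omega$. Then $\varrho(0)=z$ and $\varrho'=\tanh(u\varrho)\le u\varrho$ for $u\ge0$. Hence $r<\varrho(c)\le ze^{c^2/2}$. ∎

### Proof for Theorem 2

By (1) and Lemma 8, it suffices to show that no needle satisfies the hypothesis of Lemma 10. Suppose that one does. For later use, we allow any $\tau\ge0.99$ until the last step.

*Step 1: $h$ is close to a step function.* Write $h(c+w)=\mathbf 1\{w>0\}-\operatorname{sgn}(w)\xi(w)$, where $0\le\xi\le1$. Define
$$A(w)=e^{-(w^2+2cw)/(2\kappa^2)},\qquad B(w)=e^{-(w^2+2rw)/(2\tau^2)},\qquad D=\int_z^re^{(r^2-u^2)/(2\tau^2)}du .$$
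The two equations $p(c\pm r)=\Phi(\pm z/\tau)$ become
$$-\int\operatorname{sgn}(w)\xi(w)B(w)\,dw=D=\int\operatorname{sgn}(w)\xi(w)B(-w)\,dw. \tag{2}$$
Their average is
$$\int\xi(w)\,e^{-w^2/(2\tau^2)}\sinh(r|w|/\tau^2)\,dw=D. \tag{3}$$
By Lemma 10,
$$D\le z(e^{c^2/2}-1)\exp\Big\{\frac{z^2(e^{c^2}-1)}{2\tau^2}\Big\}\le0.53\,zc^2\le0.154\,c. \tag{4}$$

*Step 2: the mean constraint forces distant mass.* Since $\gamma*\phi_\tau$ has density $\phi_\kappa$,
$$\mathcal M:=\kappa\sqrt{2\pi}\int(p-\tfrac12)\,d\gamma=-\int_0^ce^{-w^2/(2\kappa^2)}dw-e^{-c^2/(2\kappa^2)}\int\operatorname{sgn}(w)\xi(w)A(w)\,dw .$$
Let $w_0=2r+2\tau^2(r-c)$. Then $\log(A/B)=w(w+w_0)/(2\tau^2\kappa^2)$. Thus $A\ge B$ on $(0,\infty)$ and $A\le B$ on $[-w_0,0]$. The first equation in (2) gives
$$\mathcal M\le e^{-c^2/(2\kappa^2)}(-c+D+R),\qquad R:=\int_{-\infty}^{-w_0}\xi A. \tag{5}$$

On the other hand, $[l,m]$ contributes zero to $\mathcal M$. Outside it, Lemma 9 gives $|g(y)|\le z+|y-c|-r\le|y|+c$. Hölder's inequality with $EZ^6=15$ yields
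$$|\mathcal M|\le\frac\kappa\tau\int_{[l,m]^c}(|y|+c)\,d\gamma\le1.422\,(15^{1/6}\varepsilon^{5/6}+c\varepsilon)\le0.458\,c .$$
Here we used $\varepsilon\le c^2/2$ and $c<0.2$. Since $e^{c^2/(2\kappa^2)}<1.011$, (4) and (5) imply
$$R\ge0.38\,c. \tag{6}$$

*Step 3: there is too little distant mass.* For $w\ge w_0$ we have $rw/\tau^2\ge2r(r-c)\ge1.6$, and so $1/\sinh(rw/\tau^2)\le2.1e^{-rw/\tau^2}$. Put
$$\chi=\frac{1-\tau^2}{2\tau^2\kappa^2}.$$
Direct expansion shows that
$$A(-w)^2\,e^{w^2/(2\tau^2)-rw/\tau^2}=e^{\chi w(w-w_0)-(r-c)w}.$$
Apply the Cauchy–Schwarz inequality with (3), (4) and $\xi\le1$. For $w_0\le M\le\infty$,
$$\Big(\int_{-M}^{-w_0}\xi A\Big)^2\le1.113\,zc^2\int_{w_0}^Me^{\chi w(w-w_0)-(r-c)w}\,dw. \tag{7}$$

Now let $\tau\ge1$. Then $\chi\le0$ and $w_0\ge4(r-c)$, while $r-c\ge0.8z\ge0.8$. Taking $M=\infty$ gives
$$R^2\le\frac{1.113\,e^{-2.56}}{0.8}\,c^2<0.11\,c^2 .$$
This contradicts (6). ∎

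### Proof for Corollary 3

If $\eta=0$, then $\psi_0$ is a median and Theorem 2 applies. Suppose that $P(T_1^*>\psi_0)=1/2+\eta$. Define $h$ and $p$ with $\psi=\psi_0$ and $\vartheta=0$, so that (1) still holds.

The function $h/(1+2\eta)$ has mean $1/2$. Let $a'=\alpha/2+2\eta\le\Phi(-1)$. The preceding proof shows that $a'<p(U)/(1+2\eta)<1-a'$ with probability at least $1-2a'$. On this event $\alpha/2<p(U)<1-\alpha/2$, and (1) gives coverage.

In the remaining case, take $\vartheta=1$ and apply the same argument to $1-h$. ∎

### Proof for Theorem 4

*The construction.* Let $n=1$ and $a=\Phi(-z/\tau)$. For large $M$, put $\mathcal E=(-M-a\tau,-M)$. Let $h$ be the indicator of $\mathcal E\cup(c,\infty)$, where $\int_0^c\phi_\kappa=\int_{\mathcal E}\phi_\kappa$. Then $\int p\,d\gamma=1/2$, and
$$c\asymp M^{-1}e^{-M^2/(2\kappa^2)},\qquad p(y)=\Phi\Big(\frac{y-c}\tau\Big)+p_0(y),\qquad 0<p_0:=\mathbf 1_{\mathcal E}*\phi_\tau<\frac a2 .$$
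All estimates are for fixed $z$ and are uniform for $\tau$ in compact subsets of $(0,\infty)$.

We have $p>1-a$ on $[c+z,\infty)$, and $p<a$ on $(-\infty,y_0]$, where $y_0=\tau\Phi^{-1}(a/2)$. Put $s=e^{-(M-z)^2/(2\tau^2)}$. Since $p_0(c-z-s)=O(s/M)$, we also have $p(c-z-s)<a$ for large $M$. Both terms of $p$ are convex on $[y_0,c-z-s]$, so $p<a$ on all of $(-\infty,c-z-s]$. The corresponding cubic routine therefore has error probability at least
$$\Phi(c-z-s)+\Phi(-c-z)=2\Phi(-z)+\{z\phi(z)+o(1)\}c^2-O(s). \tag{8}$$
Moreover,
$$s/c^2\asymp M^2\exp(-\chi M^2+zM/\tau^2).$$
For fixed $\tau<1$ we have $\chi>0$, so this ratio tends to zero. This proves (a).

As $\tau\uparrow1$ we have $\chi\sim(1-\tau)/2$. The ratio still tends to zero if $M=2(1+\zeta)z/(1-\tau)$ with fixed $\zeta>0$. Thus $\log\Delta\ge-(1+o(1))M^2/2$. Letting $\zeta\downarrow0$ gives the lower bound in (b).

*The upper bound.* Let $\tau\uparrow1$ along a sequence. By (1) and Lemma 8, there are needles with $\omega-\nu(|g|<z)\ge\Delta/2$. Lemma 10 gives $\Delta\le c^2$. Pass to a subsequence along which $c\to c_0$ and $r\to r_0$. Fix $\zeta\in(0,1)$ and take
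$$M=\frac{2(1-\zeta)(r_0-c_0)}{1-\tau}.$$
The integrand in (7) is eventually at most $e^{-\zeta(r_0-c_0)w/2}$ on $[w_0,M]$. By dominated convergence and the calculation after (7), the right side of (7) is eventually below $(0.34c)^2$. Then (6) gives
$$0.04\,c\le\int_{-\infty}^{-M}A=\exp\{-(1+o(1))M^2/4\}.$$
Hence $c_0=0$, $r_0=z$ and $\limsup(1-\tau)^2\log\Delta\le-2(1-\zeta)^2z^2$. Let $\zeta\downarrow0$. ∎

### Proof for Theorem 5

Here $\tau=1$ and $a=\Phi(-z)$. In the construction leading to (8) we now have $s=o(c)$. Thus $\beta(z)\ge\Phi(c-z-s)>a$ for large $M$. In the rest of the proof, $z\to\infty$.

For the upper bound, (1) and Lemma 8 allow us to consider a sequence of needles. Let $\mathcal B=\{y\in[l,m]:p(y)\le a\}$. We may assume that $\nu(\mathcal B)>a$.

*Step 1: the truncation vanishes.* The set $S^{-1}(\mathcal B)$ has Gaussian measure above $a$, so it contains a point $t_0$ with $|t_0|\le z+o(1)$. Reflect so that $t_0\le0$. From $\Gamma(t)\le-z+|t-t_0|$ we obtain $\Gamma(t)\le t+o(1)$ locally uniformly. Since $E\Phi(\Gamma(Z))=E\Phi(Z)$, it follows that $E|\Phi(\Gamma(Z))-\Phi(Z)|\to0$. By Lemma 9, $\Gamma(t)\to t$ locally uniformly.

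Since $|S(t)-S(0)|\ge|\Gamma(t)-\Gamma(0)|$, both $S(0)-l$ and $m-S(0)$ tend to infinity. The median $S(0)$ of $\nu$ lies between $\min(m,0)-1$ and $\max(l,0)+1$. Hence $l\to-\infty$ and $m\to\infty$. In particular $\varepsilon\to0$ and $g(0)\to0$.

Reflecting again if necessary, let $-x<0$ be a point of $\mathcal B$ nearest to zero. Then $x\ge z-o(1)$ and $p(-x)=a$. Also $(1-\varepsilon)a<\gamma(\mathcal B)\le2\Phi(-x)$, so eventually
$$a\le3\phi(x)/x. \tag{9}$$

*Step 2: an identity.* Write $h(w)=\mathbf 1\{w>0\}-\operatorname{sgn}(w)\xi(w)$ and $\lambda=2\sqrt\pi\,\phi(x)$. Define
$$K(w)=\lambda\phi_{\sqrt2}(w)-\phi(w+x)=\phi(x)e^{-w^2/4}\big\{1-e^{-w(w+4x)/4}\big\}.$$
This kernel is negative exactly on $(-4x,0)$. For $w\ge1$ it is at least $\frac12\phi(x)e^{-w^2/4}$. Let
$$N=\int_{-\infty}^{-4x}\xi K,\qquad\Pi=\int_0^\infty\xi K,\qquad H=\gamma\big((-\infty,-x]\setminus\mathcal B\big)\ge\varepsilon_- .$$
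Expanding $p(-x)=a$ and $\int p\,d\gamma$ gives
$$\Phi(-x)-a+\lambda\int(p-\tfrac12)\,d\gamma=-\int\operatorname{sgn}(w)\xi(w)K(w)\,dw\le N-\Pi. \tag{10}$$

*Step 3: the positive half-line is negligible.* Suppose that $\mathcal B$ meets $(0,\infty)$. Write its first point there as $x+u$, with $u\ge0$. On $[u+1,u+2]$ we have $\phi(w-x-u)\ge\phi(x)$. By (9), $\int_{u+1}^{u+2}h\le3/x\le1/2$. Therefore
$$\Pi\ge\tfrac14\phi(x)e^{-(u+2)^2/4}\ge\tfrac14e^{-2}\phi(x)e^{-u^2/2}.$$
Since $\Phi(-x-u)\le\phi(x)e^{-u^2/2}/x$, we obtain
$$\gamma(\mathcal B\cap(0,\infty))=o(1)\,\Pi. \tag{11}$$

Next let $W=Z+Z'$, where $Z'$ is an independent standard normal, and let $J=[1,3m/2]$. Then $P(Z>m,\,W\in J)=(1-o(1))\varepsilon_+$. Also $P(Z>m\mid W=w)\to0$ uniformly on $J$, because $Z$ given $W$ is $N(W/2,1/2)$. Finally, $h=1-\xi$ on $J$ and $\lambda\int_J\xi\phi_{\sqrt2}\le2\Pi$. These facts give
$$\lambda\int_m^\infty p\,d\gamma=\lambda E[h(W);Z>m]\ge(1-o(1))\lambda\varepsilon_+-o(1)\Pi .$$
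Using the mean constraint on $[l,m]$,
$$\lambda\int(p-\tfrac12)\,d\gamma\ge-\tfrac12\lambda\varepsilon_-+(\tfrac12-o(1))\lambda\varepsilon_+-o(1)\Pi. \tag{12}$$

By the definition of $H$,
$$(1-\varepsilon)\{\nu(\mathcal B)-a\}=\Phi(-x)-a-H+\gamma(\mathcal B\cap(0,\infty))+a\varepsilon. \tag{13}$$
We have $a=o(\lambda)$ and $\lambda\to0$. Substituting (10)–(12) into (13) gives
$$0<(1-\varepsilon)\{\nu(\mathcal B)-a\}\le N-(1-o(1))\big(H+\Pi+\tfrac12\lambda\varepsilon_+\big). \tag{14}$$

*Step 4: the limiting optimization problem.* For $0<s<1$, let $f(s)=\xi(-4x+x^{-1}\log s)$. Pass to a subsequence along which $\int_0^1f\to\ell$. A change of variables and dominated convergence give, uniformly over $0\le f\le1$,
$$\frac N{\Phi(-3x)}=\int_0^13s(1-s)f(s)\,ds+o(1)\le\frac{3\ell-\ell^3}4+o(1). \tag{15}$$
For a given $\int f$, the integral is largest when $f$ is the indicator of an interval centered at $1/2$.

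By (14), $H$, $\Pi$ and $\lambda\varepsilon_+$ are $O(N)$. Then (13) and (15) show that $\Phi(-x)-a=O(\Phi(-3x))$. Hence $\Phi(-x)\sim a$ and $\Phi(-3x)\sim\Phi(-3z)$.

Let $p_0(y)=\int_{-\infty}^{-4x}\xi(w)\phi(y-w)\,dw$. This function is at most $p$ and is nonincreasing on $[-4x,\infty)$. For fixed $v$, the same change of variables gives
$$p_0(-3x-v/x)=a\,\{\ell e^v+o(1)\}. \tag{16}$$
If $\ell e^v>1$, then $\mathcal B$ eventually misses $[-4x,-3x-v/x]$. This interval has Gaussian measure $(e^{-3v}+o(1))\Phi(-3x)$. Thus $H\ge(\ell^3-o(1))\Phi(-3x)$, which is also trivially true when $\ell=0$. By (14) and (15),
$$\limsup\frac{\nu(\mathcal B)-a}{\Phi(-3z)}\le\max_{0\le\ell\le1}\frac{3\ell-5\ell^3}4=\frac1{2\sqrt5}.$$

*Step 5: a matching example.* Let $\ell=1/\sqrt5$ and $J=(\frac{1-\ell}2,\frac{1+\ell}2)$. Put $\mathcal E=\{-4z+z^{-1}\log s:s\in J\}$. With $n=1$, let $h$ be the indicator of $\mathcal E\cup(c,\infty)$, where $\int_0^c\phi_{\sqrt2}=\int_{\mathcal E}\phi_{\sqrt2}$. Then $p(y)=\Phi(y-c)+p_0(y)$ with $p_0=\mathbf 1_{\mathcal E}*\phi$.

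Fix $v<-\log\ell$ and $0<b<\int_J3s(1-s)\,ds$. Let $y_1=-3z-v/z$, and define $y_2$ by $\Phi(y_2)=a+b\,\Phi(-3z)$. As in (16), $p(y_1)=a\{\ell e^v+o(1)\}<a$. Also
$$\phi(z)c\sim\Phi(-3z)\int_J3s\,ds,\qquad p_0(y_2)\sim\Phi(-3z)\int_J3s^2\,ds,$$
so $p(y_2)<a$ for large $z$.

The interval $[y_1,y_2]$ lies to the left of $c$ and at distance more than one from $\mathcal E$. Hence $p$ is convex there, and
$$\gamma(p<a)\ge\Phi(y_2)-\Phi(y_1)=a+\{b-e^{-3v}+o(1)\}\Phi(-3z).$$
As $b$ and $v$ increase to their upper bounds, $b-e^{-3v}$ tends to $(3\ell-5\ell^3)/4=1/(2\sqrt5)$. ∎

### Proof for Theorem 6

Define the Hermite polynomials by $\sum_jH_j(w)s^j/j!=e^{2sw-s^2}$, and let $k_j(w)=\sqrt2\,H_j(w)e^{-w^2/2}$. Integrating the generating function gives $(k_j*\phi)(y)=y^je^{-y^2/4}$. The inequality of Indritz (1961) states that $|H_j(w)|e^{-w^2/2}\le(2^jj!)^{1/2}$.

For large even $N$, put
$$q(y)=C^{-1}(y^N+1)(y^2-b^2)e^{-y^2/4},$$
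with $b>0$ chosen so that $\int q\,d\gamma=0$. The moments of $N(0,2/3)$ give $b^2=2(N+1)/3+o(1)$. By the preceding facts, we may choose $C=(2N/e)^{N/2}e^{O(\log N)}$ so that $q=k*\phi$ with $|k|\le1$. Take $h=(1+k)/2$, so that $p=(1+q)/2$.

At nominal level $\omega$, the coverage is at most $\gamma(|q|\le\omega)$. The only real zeros of $q$ are the simple zeros $\pm b$. For $|y|\ge b+1$ we have $|q(y)|\ge C^{-1}e^{-y^2/4}$, so this region contributes $O(\omega^2)$ for fixed $N$. Therefore
$$\lim_{\omega\downarrow0}\frac{\gamma(|q|\le\omega)}\omega=\frac{4\phi(b)}{|q'(b)|}=\big(3e^{-4/3}\big)^{N/2}e^{O(\log N)}.$$
Since $3<e^{4/3}$, this is below $\zeta$ for large $N$. ∎

### Proof for Theorem 7

*(a), the bound.* Put $U'=-U^*$. Then $U$ and $U'$ are i.i.d., and $h(U+U')$ is symmetric in them. Let $\mathcal B_-=\{p\le a\}$ and $\mathcal B_+=\{p\ge1-a\}$ have probabilities $x$ and $y$. By (1), the error probability is at most $x+y$. Replacing $h$ by $1-h$ if necessary, assume $x\ge y$.

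Separating the event that neither $U$ nor $U'$ lies in $\mathcal B_-$ gives $1/2\le(1-x)^2+2ax$. The quadratic $(1-x)^2+2ax-1/2$ is positive at $2a$ and negative at $1/2$ and $1$. Hence $x\le x_a$ and $2a<x_a<1/2$.

Writing $1=h+(1-h)$ on the event $\{U\in\mathcal B_-,\,U'\in\mathcal B_+\}$ gives $xy\le a(x+y)$. If $x>2a$, this yields $x+y\le x^2/(x-a)$. If $x\le2a$, then $x+y\le4a$. The function $x^2/(x-a)$ increases from $4a$ on $[2a,\infty)$. In both cases, $x+y\le x_a^2/(x_a-a)$.

*(a), sharpness.* Fix $0<b<a$, and put $x=x_b$ and $y=bx/(x-b)$. Then $x+y=x^2/(x-b)<1$, because $x^2-x+b=(1-2b)(x-1/2)<0$.

Let $n=1$ and let $U$ take the values $\pm5^j$, $1\le j\le3N$. Divide the indices into three classes of size $N$. Give the classes total masses $x$, $y$ and $1-x-y$, spread uniformly over indices and signs. By uniqueness of balanced base-5 expansions, a nonzero sum $U+U'$ determines the unordered pair of classes.

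For a nonzero sum, let $h=1$ if neither class is the first. Let $h=(x-b)/x$ if the classes are the first and second, and let $h=0$ otherwise. Define $h(0)$ as the conditional mean of this rule given $U+U'=0$. Then
$$Eh(U+U')=(1-x)^2+2bx=1/2 .$$
Since $P(U+U'=0\mid U)\le1/(2N)$, we have $p\le b+1/(2N)$ on the first class and $p\ge1-b-1/(2N)$ on the second. For large $N$, the error probability is therefore at least $x_b^2/(x_b-b)$. Let $b\uparrow a$.

*(b).* In both cases $P(U_1>t)\sim Ct^{-k}$ for some $C,k>0$. Put $b_n=(Cn)^{1/k}$, $M_n=\max_iU_i/b_n$ and $M_n'=\max_i(-U_i^*)/b_n$. Then $M_n$ converges in distribution to $F(t)=\exp(-t^{-k})$, $t>0$.

For fixed $\zeta>0$, the probability that $U_i$ and $-U_i^*$ both exceed $\zeta b_n$ for some $i$ is $O(1/n)$. At the index maximizing either sequence, the other sequence is $O_P(1)$ by independence. Hence
$$T_1^*/b_n=\max(M_n,M_n')+o_P(1).$$
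By Markov's inequality, the conditional probability given $Y$ that the remainder exceeds $\zeta$ in absolute value tends to zero in probability.

For Student errors, $\psi_1/b_n\to t_*$, where $F(t_*)^2=1/2$. On $\{M_n>t_*+\zeta\}$, the interval lies above $\psi_1$, except on an event of vanishing probability. The limiting coverage is thus at most $F(t_*)=1/\sqrt2$.

For centered Pareto errors, $M_n'\to0$ in probability. Both endpoints of the interval, divided by $b_n$, then equal $M_n+o_P(1)$. Meanwhile $\psi_1/b_n$ converges to the median of $F$. Since $F$ is continuous, the coverage tends to zero. ∎
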